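# The Price of Decentralization in Learning Team Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study static linear quadratic Gaussian teams that learn from bandit feedback over $T$ steps, playing bounded linear policies that are fixed before each measurement. Kjellqvist and Gattami obtained regret $O(\sqrt T)$ for this problem. We show how far that rate can be improved, and we compare it with the regret of agents who pool their measurements after every step. Dimensions and conditioning are held bounded, and $\sigma\le1$ is a known bound on the noise left unexplained by all the measurements together. If the measurement covariance is unknown, the minimax regret is $\Omega(\sqrt{T/\log^3T})$ even for $\sigma=0$, where pooling gives $O(\log T)$. If the covariance is known or block diagonal, the minimax regret is $\Theta(\sigma\sqrt{TL/\log L}+\log T)$ with $L=3+\log(1/\sigma)$, against $\Theta(\sigma\sqrt T+1)$ with pooling.

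## I. Introduction

The theory of teams, due to Marschak [2] and Radner [3], concerns agents who share a cost but act on different measurements. For static problems with Gaussian data and a convex quadratic cost, the optimal decisions are linear [3]. Dynamic problems are harder because a decision can also carry a message, as in Witsenhausen's counterexample [4].

Kjellqvist and Gattami [1] let the agents repeat a static problem whose parameters they do not know. When the common loss is the only feedback, their algorithm has expected regret $O(\sqrt T)$. They give no lower bound. Repetition makes the problem dynamic: every agent sees the loss, so the agents can signal through it, at a cost in regret.

In this article, we ask how much of the regret is caused by *learning* separately. Our benchmark is a team that plays the same decentralized policies but pools its past measurements. For the model of Section III, where policies are bounded, linear and chosen before each measurement, our contributions are:

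- With unknown measurement covariance, we prove a lower bound of order $\sqrt{T/\log^3T}$. It holds even if the cost is known and the measurements jointly determine the state, in which case pooling gives $O(\log T)$.
- With known or block-diagonal covariance, we find the minimax regret up to constants, jointly in $T$ and the residual noise level $\sigma$. At $\sigma=0$, signalling reduces $\sqrt T$ to $\log T$, and this is optimal. For fixed small $\sigma>0$ and large $T$, decentralization costs a factor of order $\sqrt{\log(1/\sigma)/\log\log(1/\sigma)}$.
- We prove a direct-sum inequality for Fisher information that allows adaptive play and loses no constant per step.

### A. Outline

Section II reviews earlier work, and Section III states the problem. Section IV develops the properties of the loss as a channel. Section V contains the two theorems, which Section VI illustrates. Section VII lists open questions. One lemma is proved in the Appendix.

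## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|X\|=(\mathbb EX^2)^{1/2}$ for a random variable. Relative entropy is $\mathrm{KL}$, mutual information is $I(\cdot\,;\cdot)$, and $\mathrm{He}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$. The standard Gaussian density is $\varphi$. The relations $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the numbers $B$ and $b_K$ of Section III.

### B. Bandit Feedback and Implicit Communication

Shamir [5] proved a $\sqrt T$ lower bound for a single learner with noisy quadratic losses. Ziemann and Sandberg [6] obtain lower bounds in adaptive control by bounding Fisher information in terms of regret, a strategy we also follow. Regret in decentralized control of dynamical systems is studied in [7], [8]. Sending bits through the feedback is an established device in multiplayer bandits [9]. Our logarithmic lower bound is a capacity-per-unit-cost argument in the sense of Verdú [10].

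### C. Estimation with Limited Communication

Hadar, Liu, Polyanskiy and Shayevitz [11] showed that two parties who exchange $k$ bits estimate a correlation with squared error of order $1/k$ at best. Communicating only about unusually large Gaussian samples is an idea of Hadar and Shayevitz [12]. These results do not settle our problem, because the loss is a free, real-valued function of both parties' data (see Section VI).

The closest technique is the direct sum for variances of Sawettamalya and Yu [13], refined by Wang [14]. It loses a constant amount of information per coordinate, which here would exceed the whole budget. Lemma IV.4 uses their conditioning scheme, and it avoids the loss by measuring variance modulo additive functions. The Appendix uses a continuous form of the inner-product estimate of Chor and Goldreich [15], in the spirit of the discrepancy bound of Braverman and Weinstein [16].

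We use the van Trees inequality [17] in the following form. Let $p_\theta$, $|\theta|\le\Delta$, be positive densities that are continuously differentiable in $\theta$, with scores $S=\partial_\theta\log p_\theta$ bounded in mean square. Let $\mathcal A$ be a part of the data, and put $\mathcal F(\theta)=\|\mathbb E_\theta[S\mid\mathcal A]\|^2$. Under the prior $\Delta^{-1}\cos^2(\pi\theta/2\Delta)$, every bounded estimator based on $\mathcal A$ satisfies
$$\mathbb E(\hat\theta-\theta)^2\ge\big(\mathbb E\mathcal F(\theta)+\pi^2/\Delta^2\big)^{-1}.\tag{1}$$

## III. Problem Formulation

At each step $t=1,\dots,T$, where $T\ge3$, nature draws fresh independent centered Gaussian vectors $x_t$ and $v_t$ from fixed laws. The measurements are $y^t=(y_1^t,\dots,y_N^t)=Cx_t+v_t\in\mathbb R^p$.

As in both algorithms of [1], agent $i$ chooses a gain $K_i^t$ before it sees $y_i^t$, and then plays $u_i^t=K_i^ty_i^t$. We require $\|K_i^t\|_2\le b_K$, and write $\mathcal K$ for the resulting set of block-diagonal gains. With $u^t\in\mathbb R^m$ the joint decision, all agents observe
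$$l_t=l_t(K^t)=|Hx_t+Du^t|^2 .$$

A learner is **decentralized** if $K_i^t$ depends only on $y_i^{<t}$, $l_{<t}$ and random seeds, which may be shared. It is **pooled** if $K_i^t$ may depend on all of $y^{<t}$ as well.

Let $\Sigma=\mathbb Eyy^\top$, and write $Hx=Fy+\zeta$ with $\zeta$ independent of $y$. Let $K^\circ$ minimize $J(K)=\mathbb El_t(K)$ over all block-diagonal gains. Fix $B\ge20$ and $b_K\ge1$.

**Assumption III.1.** We have $m,p\le B$, $\mathbb E|Hx|^2\le B$ and $K^\circ\in\mathcal K$. The eigenvalues of $\Sigma$ and $D^\top D$ lie in $[1/B,B]$, and $\mathbb E|\zeta|^2\le\sigma^2\le1$. The agents know $B$, $b_K$, $\sigma$, $T$ and the dimensions of all measurements and decisions.

Even for $\sigma=0$, each agent sees a noisy loss, since the other measurements are hidden from it. The next assumption is made only where stated.

**Assumption III.2.** The agents either know $\Sigma$ or know that it is block diagonal.

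As in [1], performance is measured by
$$\mathbb E[R(T)]=\mathbb E\Big[\sum_tl_t(K^t)-\min_{K\in\mathcal K}\sum_tl_t(K)\Big].$$
We write $\mathcal R^{\rm dec}$ and $\mathcal R^{\rm pool}$ for its infimum over the respective learners, in the worst case over the problems that satisfy the assumptions in force.

## IV. Properties of the Shared Loss

We first replace regret by $R=\sum_t\mathbb E[J(K^t)-J(K^\circ)]$. Assumption III.1 gives $J(K)-J(K^\circ)\asymp\|K-K^\circ\|_F^2$.

**Proposition IV.1.** *Let $\hat K$ minimize over $\mathcal K$ a quadratic $\hat J$ whose nonconstant coefficients are within $\delta$ of those of $J$. Then $J(\hat K)-J(K^\circ)\lesssim\delta^2$. Moreover, $0\le\mathbb E[R(T)]-R\lesssim1$.*

*Proof.* The numbers $J(\hat K)-J(K^\circ)$ and $\hat J(K^\circ)-\hat J(\hat K)$ are nonnegative, and their sum is $O(\delta\|\hat K-K^\circ\|_F)$. The first is $\gtrsim\|\hat K-K^\circ\|_F^2$, so both are $O(\delta^2)$. For the last claim, take $\hat J=T^{-1}\sum_tl_t$, for which $\mathbb E\delta^2\lesssim1/T$. ∎

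Every step adds $O(1)$ to $R$. The next proposition therefore shows that a bit can be sent at constant cost.

**Proposition IV.2.** *An agent can broadcast $k$ bits in $O(k+\log T)$ steps with error probability at most $T^{-2}$.*

*Proof.* The other agents play zero. The sender is *off* when it plays zero. It is *on* when it plays a gain with a single nonzero entry, equal to a fresh random sign. Being on raises the mean loss by at least $B^{-2}$, and the loss has bounded variance.

Send a bit as $n_0$ steps on followed by $n_0$ steps off, or the reverse, and decode it by comparing the two sums of losses. For a large constant $n_0$, errors are independent and have probability at most $1/100$. By the Gilbert–Varshamov bound, there is a code of length $O(k+\log T)$ and relative distance $1/4$. Hoeffding's inequality gives the claim when the length is a large enough multiple of $k+\log T$. ∎

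For the lower bounds, we regard an agent's share of the loss as a message that is masked by its own measurement.

**Lemma IV.3.** *Let $y=(\bar y,y')$, with $y'\sim\mathcal N(0,I_2)$ independent of $\bar y$. For a row vector $A=(\bar A,A')$, put $e=Ay$ and $q=e^2+|y|^2$. There is a variable $\omega\in[0,1)$ such that, given $A$, $\bar A\bar y$ and $|\bar y|$, the vectors $y'$ and $(\omega,q)$ determine each other almost surely. The density $f_A$ of $(\omega,q)$ given $\bar y$ satisfies*
$$f_A\le\tfrac12,\qquad f_A\le\exp(e^2/2)f_0,\qquad f_0=\tfrac12\exp\big(-(q-|\bar y|^2)/2\big)\mathbf 1\{q>|\bar y|^2\}.$$

*Proof.* Let $\Gamma=(I+A'^\top A')^{1/2}$ and $\hat y=\Gamma y'+(\bar A\bar y)\Gamma^{-1}A'^\top$. Completing the square gives
$$q=|\hat y|^2+|\bar y|^2+(\bar A\bar y)^2/(1+|A'|^2).$$
Let $2\pi\omega$ be the polar angle of $\hat y$. On its support, $f_A=\exp(-|y'|^2/2)/(2\det\Gamma)$. Now use $\det\Gamma\ge1$ and $|y'|^2=q-|\bar y|^2-e^2$. ∎

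Both hard families below have two agents with scalar decisions and one unknown parameter $\theta$. We bound the prior average $\bar R$ of $R$, so we may fix the seeds and assume that the learner is deterministic.

Fix $\theta$, and apply Lemma IV.3 to $y_i^t$ with a vector $A_i^t$ determined by the past of agent $i$. Put
$$\xi_t=(\bar y_1^t,\omega_1^t),\qquad\eta_t=(\bar y_2^t,\omega_2^t),\qquad o_t=(q_1^t,q_2^t,r_t),$$
where $r_t$ will be chosen so that $o_t$ determines $l_t$. By induction, the history of agent 1 up to step $t$ is a function of $(\xi_{\le t},o_{\le t})$, and that of agent 2 is a function of $(\eta_{\le t},o_{\le t})$. These variables serve only the analysis. Let $P$ be the law of the full sequences $(\xi,\eta,o)$.

Set $\mathcal U_t=(o,\xi_{<t},\eta_{>t})$. Call $h$ *additive* if it is a function of $(\mathcal U_t,\xi_t)$ plus a function of $(\mathcal U_t,\eta_t)$. Let $d_t(X)$ be the infimum of $\|X-h\|$ over additive $h$.

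**Lemma IV.4 (Direct sum).** *Suppose that $\eta_{<t}$ and $\xi_t$ are independent given $(\mathcal U_t,\eta_t)$, for every $t$. Let $X_1,\dots,X_T$ be square integrable and orthogonal, with $X_t$ a function of $(o,\xi_{\le t},\eta_t)$. Then*
$$\Big\|\mathbb E\Big[\sum_tX_t\,\Big|\,o,\xi\Big]\Big\|^2\le\sum_t\big(\|X_t\|^2-d_t(X_t)^2\big).$$

*Proof.* Let $S_t=X_1+\dots+X_t$ and $Z_t=\mathbb E[S_t\mid o,\xi_{\le t},\eta_{>t}]$. Thus $Z_t$ conditions on $(\mathcal U_t,\xi_t)$, while $Z_{t-1}$ conditions on $(\mathcal U_t,\eta_t)$. The hypothesis gives $\mathbb E[S_{t-1}\mid\mathcal U_t,\xi_t,\eta_t]=Z_{t-1}$. Hence
$$Z_t=\mathbb E[Z_{t-1}+X_t\mid\mathcal U_t,\xi_t],\qquad\mathbb EZ_{t-1}X_t=\mathbb ES_{t-1}X_t=0.$$
By Pythagoras,
$$\|Z_t\|^2=\|Z_{t-1}\|^2+\|X_t\|^2-\|X_t-(Z_t-Z_{t-1})\|^2.$$
The difference $Z_t-Z_{t-1}$ is additive, and the claim follows by summing over $t$. ∎

We will bound each summand by the information that has leaked about step $t$. Let $\mu_t$ be a reference law for $(\xi_t,\eta_t,o_t)$, determined by $(\xi_{<t},o_{<t})$. Let $Q$ be the law of the process that draws step $t$ from $\mu_t$. Define $I_t=I_t^1+I_t^2$, where
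$$I_t^1=\mathbb E\,\mathrm{KL}\big(P(\xi_t|\mathcal U_t,\eta_t)\,\|\,\mu_t(\xi_t|\eta_t,o_t)\big),\qquad I_t^2=\mathbb E\,\mathrm{KL}\big(P(\eta_t|\mathcal U_t,\xi_t)\,\|\,\mu_t(\eta_t|\xi_t,o_t)\big).$$

By convexity, $I_t^1$ can only grow if we also condition $P$ on $\eta_{<t}$, and $I_t^2$ can only grow if we also condition on $\xi_{>t}$. Under $Q$, the $\eta_t$ are independent given $(\xi,o)$. If $\mu_t$ is nonrandom, the $\xi_t$ are likewise independent given $(\eta,o)$. The chain rule therefore gives
$$\sum_tI_t^2\le\mathrm{KL}(P\|Q),\qquad\text{and}\quad\sum_tI_t^1\le\mathrm{KL}(P\|Q)\ \text{ if $\mu_t$ is nonrandom.}\tag{2}$$

## V. Limits of Learning Team Decisions

### A. Learning with Unknown Covariance

**Theorem V.1 (Unknown Covariance).** *Under Assumption III.1, for every $\sigma\in[0,1]$,*
$$\mathcal R^{\rm dec}\gtrsim\sqrt{T/\log^3T},\qquad\mathcal R^{\rm pool}\lesssim\sigma\sqrt T+\log T .$$
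*The lower bound holds for two agents with $\zeta=0$, a known cost and one unknown correlation.*

The pooled bound is proved with the other upper bounds in Section V-B. For the lower bound, take $x=y$, with $y_1=(a_0,a,y_1')$ and $y_2=(b_0,b,y_2')$ in $\mathbb R\times\mathbb R^7\times\mathbb R^2$. All coordinates are standard Gaussian. They are independent except that $\mathbb Ea_0b_0=\theta$, where $|\theta|\le1/2$. The loss is the positive definite form
$$l=u_1^2+u_2^2+|y|^2+r,\qquad r=a^\top b-u_1b_0 .\tag{3}$$
This problem satisfies Assumption III.1 and the assumptions of [1]. Its optimal decisions are $u_1=\theta a_0/2$ and $u_2=0$.

Let $\mathcal A$ be the history of agent 1, and let $S$ be the score of $y^1,\dots,y^T$. The theorem rests on the following lemma.

**Lemma V.2.** *With $W=1+T\theta^2+\sum_t\mathbb E\|K^t\|_F^2$, we have $\mathcal F(\theta)\lesssim W\log^3T$.*

*Proof.* Take $A_i^t=K_i^t$, so that $l=q_1+q_2+r$. Let $\mu_K$ be the law of one step when the gains are $(K,0)$, and let $\mu^\circ$ be this law for $K=0$ and $\theta=0$. Choose $\mu_t=\mu_{K_1^t}$, so that $Q$ is the process in which agent 2 always plays zero.

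By Lemma IV.3, $dP/dQ=\prod_tf_{K_2^t}/f_0$ is a function of $(\eta,o)$, and $\mathrm{KL}(P\|Q)\le W/2$. Under $Q$, the steps from $t$ onward are independent of $\eta_{<t}$ given $(\xi_{<t},o_{<t})$. So the independence hypothesis of Lemma IV.4 holds under $Q$. Reweighting by a function of $(\eta,o)$ preserves it.

*Step 1: one step is close to $\mu^\circ$.* Fix $K$, and choose orthonormal coordinates in $\mathbb R^7$ in which $K$ acts on $a$ only through $a_1$. Write $a=(a_1,a_\perp)$ and $b=(b_1,b_\perp)$. Let $\hat a,\hat b$ be the directions of $a_\perp,b_\perp$, let $\varepsilon=(\varepsilon_1,\varepsilon_2)$ be the signs of $a_0,b_0$, and put
$$V=(|a_0|,|b_0|,a_1,b_1,|a_\perp|,|b_\perp|,\omega_1,\omega_2,q_1,q_2).$$
Under both $\mu_K$ and $\mu^\circ$, the directions are uniform and are independent of each other and of $(V,\varepsilon)$. Also, $u_1$ is a function of $(V,\varepsilon_1)$, and
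$$r=a_1b_1-u_1b_0+|a_\perp||b_\perp|\,\hat a^\top\hat b.\tag{4}$$

By Lemma IV.3, the two laws of $(V,\varepsilon,\hat b)$ have relative entropy $O(|K|^2+\theta^2)$. Given these variables, $\hat a^\top\hat b$ has density proportional to $(1-c^2)_+^{3/2}$. The square root of this density has a square-integrable derivative. The shift by $u_1b_0$ in (4) thus costs $O(u_1^2b_0^2|a_\perp|^{-2}|b_\perp|^{-2})$ in $\mathrm{He}^2$, which has mean $O(|K|^2)$. Hence, for the laws of $(V,\varepsilon,\hat b,r)$,
$$\mathrm{He}^2(\mu_K,\mu^\circ)\lesssim|K|^2+\theta^2.\tag{5}$$

*Step 2: $\sum_tI_t\lesssim W\log T$.* The terms $I_t^2$ are covered by (2). Put $Y_t=(\eta_t,o_t)$. Since $P(\xi_t|\xi_{<t},Y_{\le t})=\mu_t(\xi_t|Y_t)$, convexity and the chain rule give
$$\sum_tI_t^1\le\sum_tI(\xi_t;Y_{>t}\mid\xi_{<t},Y_{\le t})=\sum_tI(\xi_{<t};Y_t\mid Y_{<t}).$$
Given the past, the law of $(\eta_t,q_2^t)$ depends only on $Y_{<t}$. So the $t$-th term on the right is at most $\mathbb E\,\mathrm{KL}(\mu_t(q_1,r|\bar y_2)\,\|\,\bar\mu(q_1,r|\bar y_2))$, for any fixed kernel $\bar\mu$.

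Let $\bar\mu$ mix $\mu^\circ(q_1,r|\bar y_2)$ with the density $\frac12\exp(-q_1-|r|)$ on $q_1>0$, giving the latter weight $1/T$. By (5), its mean squared Hellinger distance from $\mu_K(q_1,r|\bar y_2)$ is $O(|K|^2+\theta^2+1/T)$.

Given $(\bar y_2,a_0,a_1,y_1')$, the pair $(q_1,r)$ is a translate of $(g^2+\chi^2_5,\,|b_\perp|g)$, with $g$ standard Gaussian and independent of $\chi_5^2$. Its density is thus at most $1/|b_\perp|$. The likelihood ratio $\ell=d\mu_K/d\bar\mu$ therefore satisfies
$$\log\ell\le\log(2T)+\log(1/|b_\perp|)+q_1+|r|.$$
The last three terms have exponential upper tails, uniformly over $|K|\le b_K$.

We now truncate, as in [18]. For $\Lambda\ge1$ and $\log\ell\le\Lambda$, we have $\ell\log\ell-\ell+1\lesssim\Lambda(\sqrt\ell-1)^2$. Thus
$$\mathrm{KL}\lesssim\Lambda\,\mathrm{He}^2+\mathbb E_{\mu_K}\big[\log\ell\cdot\mathbf 1\{\log\ell>\Lambda\}\big].$$
If $\Lambda$ is a large multiple of $\log T$, the last term is $O(1/T)$. Summing over $t$ proves Step 2.

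*Step 3: reduction to a $2\times2$ table.* Call $(V,r)$ *regular* if all four values of $\varepsilon$ have positive conditional probability under $\mu_K$. In that case, (4) reads $\hat a^\top\hat b=c+k_{\varepsilon_1}\varepsilon_2$, where $c$ and $k_\pm$ are functions of $(V,r)$. All four values lie in $[-1,1]$, so $k=\max|k_\pm|$ satisfies $|c|+k\le1$. For $i,j=\pm1$, put
$$\alpha_i=\big(c/\sqrt{1-k},\ k_i/\sqrt k,\ *,0,0,0\big),\qquad\beta_j=\big(\sqrt{1-k},\ j\sqrt k,\ 0,0,0,0\big),$$
with $0/0=0$. The entry $*$ can be chosen to make $|\alpha_i|=1$, and $\alpha_i^\top\beta_j=c+k_ij$.

By rotation invariance, we can realize $(\hat a,\hat b)$ as $(O\alpha_{\varepsilon_1},O\beta_{\varepsilon_2})$, with $O$ a uniform orthogonal matrix independent of $(V,r,\varepsilon)$. Let $G=(V,r,O)$ in the regular case, and $G=(V,r)$ otherwise. Under $P$, attach $G$ to step $t$ by drawing it from $\mu_t(G|\xi_t,\eta_t,o_t)$. Let $\nu$ be the law of $\varepsilon$ given $(\mathcal U_t,G)$.

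In the regular case, given $(\mathcal U_t,G)$, an additive function has the form $h_i+h'_j$, where $(i,j)=\varepsilon$. Since $\sum_{i,j}ij\,(ij-h_i-h'_j)=4$, the Cauchy–Schwarz inequality gives
$$\sum_{i,j}\nu_{ij}(ij-h_i-h_j')^2\ge\Phi(\nu):=16\Big/\sum_{i,j}\nu_{ij}^{-1}.$$
In the irregular case, $\nu$ has a zero entry because $P\ll Q$, and so $\Phi(\nu)=0$. Since $G$ determines $|a_0b_0|$, we obtain
$$d_t(a_0b_0)^2\ge\mathbb E\big[(a_0b_0)^2\Phi(\nu)\big].\tag{6}$$

*Step 4: the table is nearly uniform.* The function $\Phi$ takes values in $[0,1]$. It equals $1$ at the uniform law and is smooth near it. So $1-\Phi(\nu)$ is at most a constant times the sum of the squares of $\mathbb E_\nu\varepsilon_1$, $\mathbb E_\nu\varepsilon_2$ and $\mathbb E_\nu\varepsilon_1\varepsilon_2$. By Jensen's inequality,
$$\mathbb E[1-\Phi(\nu)]\lesssim\|\mathbb E[\varepsilon_1|\mathcal U_t,G,\eta_t]\|^2+\|\mathbb E[\varepsilon_2|\mathcal U_t,G,\xi_t]\|^2 .$$

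In both the regular and the irregular case, $\mathbb E_{\mu_t}[\varepsilon_1|G,\eta_t]$ equals $\bar\varepsilon:=\mathbb E_{\mu_t}[\varepsilon_1|V,r,\varepsilon_2]$. The variable $G$ is drawn from the same kernel under $P$ and $\mu_t$. The chain rule and Pinsker's inequality therefore give
$$\|\mathbb E[\varepsilon_1|\mathcal U_t,G,\eta_t]-\bar\varepsilon\|^2\le2I_t^1.$$

Let $p_\pm$ be the density of $(V,r,\varepsilon_2,\varepsilon_1=\pm1)$ under $\mu_t$. Under $\mu^\circ$ the two corresponding densities coincide, so (5) gives
$$\mathbb E_{\mu_t}\bar\varepsilon^2=\int\frac{(p_+-p_-)^2}{p_++p_-}\le2\int(\sqrt{p_+}-\sqrt{p_-})^2\lesssim|K_1^t|^2+\theta^2.$$
By the Donsker–Varadhan inequality, $\mathbb E_P[\bar\varepsilon^2\mid\text{past}]\le|K_2^t|^2/2+2\,\mathbb E_{\mu_t}\bar\varepsilon^2$. The same argument applies to $\varepsilon_2$. Therefore
$$\mathbb E[1-\Phi(\nu)]\lesssim I_t+\mathbb E\|K^t\|_F^2+\theta^2.\tag{7}$$

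*Step 5: summation.* The score $X_t$ of $y^t$ equals $c_\theta a_0b_0$ plus an additive function, where $c_\theta=(1+\theta^2)/(1-\theta^2)^2\ge1$. Also $\|X_t\|^2=c_\theta=1+O(\theta^2)$ and $\mathbb E(a_0b_0)^2\ge1$. Using (6) and truncating $|a_0b_0|$ at a multiple of $\log T$, we get
$$\|X_t\|^2-d_t(X_t)^2\lesssim\theta^2+\log^2T\;\mathbb E[1-\Phi(\nu)]+1/T.$$
Since $\mathcal A$ is a function of $(o,\xi)$, the claim follows from Lemma IV.4, (7) and Step 2. ∎

*Proof of the lower bound in Theorem V.1.* Use the prior in (1) with $\Delta=\frac12(T\log^3T)^{-1/4}$. Twice the first entry of $K_1^t$ is an estimator of $\theta$, and $W\lesssim1+T\Delta^2+R$. Summing (1) over $t$ gives
$$\bar R\gtrsim T\big/\big(\bar R\log^3T+\sqrt{T\log^3T}\big).$$
Hence $\bar R\gtrsim\sqrt{T/\log^3T}$. ∎

### B. Learning with Known or Block-Diagonal Covariance

Under Assumption III.2, only the cost has to be learned. With $w=(y,u)$ and $M=[F\ D]^\top[F\ D]$,
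$$\mathbb E[l\mid w]=w^\top Mw+\mathbb E|\zeta|^2,\qquad\operatorname{Var}(l\mid w)\lesssim\sigma^2(1+|w|^2).\tag{8}$$
Put $L=3+\log(1/\sigma)$. Sharing a sample to precision $\sigma$ costs about $L$ bits, whereas flagging it costs one bit per agent. The agents can thus afford to wait for a sample of probability about $1/L$. Such a sample can have size $\sqrt{\log L}$, which improves its signal-to-noise ratio.

The set $\{(y,Ky):y\in\mathbb R^p,K\in\mathcal K\}$ has nonempty interior. We can therefore fix finitely many points $w_j=(y^{(j)},K^{(j)}y^{(j)})$ for which the map $(M,c)\mapsto(w_j^\top Mw_j+c)_j$, with $M$ symmetric, is invertible.

Fix small cubes $\mathcal C_j$ centered at $y^{(j)}$. Let $w'$ and $w''$ denote vectors of the form $(y,K^{(j)}y)$ with $y\in\mathcal C_j$. If the cubes are small enough, the inverse stays uniformly bounded when each $w_j^\top Mw_j$ is replaced by any average of terms $w'^\top Mw''$.

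> **Algorithm 1: Learning by signalling through the loss**
>
> **Input:** sample size $n$ and scale $\rho\ge1$.
>
> 1. For each $j$, play $K^{(j)}$ in blocks of $\lceil\log T\rceil$ steps. After each block, every agent broadcasts one bit per step, saying whether $y_i/\rho$ lay in its factor of $\mathcal C_j$. Stop once $n$ steps have had $y/\rho\in\mathcal C_j$.
> 2. For the first $n$ such steps, every agent broadcasts two independent unbiased random roundings of $y_i/\rho$, on a grid in the cube of mesh at most $\sigma/\rho$. These define $w'$ and $w''$.
> 3. Find $(\hat M,\hat c)$ such that, for each $j$, the average of $w'^\top\hat Mw''+\hat c-l/\rho^2$ is zero. Project $\hat M$ onto $\{0\preceq M\preceq2B^2I\}$.
> 4. For the remaining steps, play a minimizer over $\mathcal K$ of $\operatorname{Tr}\big(\hat M\,[I;K]\,\Sigma\,[I;K]^\top\big)$. If $\Sigma$ is only known to be block diagonal, use $I$ in its place.

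**Theorem V.3 (Known or Block-Diagonal Covariance).** *Under Assumptions III.1 and III.2, for every $\sigma\in[0,1]$,*
$$\mathcal R^{\rm dec}\asymp\sigma\sqrt{\frac{TL}{\log L}}+\log T,\qquad\mathcal R^{\rm pool}\asymp\sigma\sqrt T+1,$$
*where the term containing $L$ is read as zero for $\sigma=0$. The lower bounds hold for two agents, $\Sigma=I$ and one unknown entry of $H$.*

The lower bounds remain valid without Assumption III.2. In particular, the order $\sqrt T$ in [1] cannot be improved for any fixed $\sigma>0$.

*Proof of the upper bounds in Theorems V.1 and V.3.* If $\sigma<T^{-1/2}$, run the algorithm with $\sigma=T^{-1/2}$. This leaves the orders of the claimed bounds unchanged and ensures $L\lesssim\log T$.

We have $\Pr(y/\rho\in\mathcal C_j)\gtrsim\exp(-O(\rho^2))$. This is $\gtrsim1/L$ for $\rho^2=\max\{1,c_0\log L\}$, with $c_0$ a small constant. Decoding errors add $O(1)$ to the regret by Proposition IV.2, so we analyze an error-free run. Steps 1 and 2 then take $O(nL+\log T)$ steps in expectation.

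For each $j$, the residuals $l/\rho^2-w'^\top Mw''-\mathbb E|\zeta|^2/\rho^2$ of the selected samples are independent. By (8) and the independence of the roundings, they have mean zero and variance $O(\sigma^2/\rho^2)$. Hence
$$\mathbb E\|\hat M-M\|_F^2\lesssim\sigma^2/(n\rho^2).$$
For block-diagonal $\Sigma$, the optimum is $K_i^\circ=-(D_i^\top D_i)^{-1}D_i^\top F_i$, where $D_i$ and $F_i$ are block columns. It is unchanged when $\Sigma$ is replaced by $I$. In either case, Proposition IV.1 gives
$$R\lesssim nL+\log T+\frac{T\sigma^2}{n\log L}.$$
Take $n=\lceil\sigma\sqrt{T/(L\log L)}\rceil$.

A pooled learner uses $\rho=1$ and needs no blocks, broadcasts or rounding. It has $R\lesssim n+T\sigma^2/n$, and it takes $n=\lceil\sigma\sqrt T\rceil$. If $\Sigma$ is unknown, it repeats Step 4 at every $t$ with the empirical covariance of $y^{<t}$. By Proposition IV.1, this adds $O(\sum_t1/t)=O(\log T)$. ∎

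For the lower bounds, let $y_1=(a,y_1')$ and $y_2=(b,y_2')$ be independent standard Gaussian vectors in $\mathbb R^4\times\mathbb R^2$. Let $|\theta|\le1$ and $s=\exp(-L)=\sigma\exp(-3)$. Choose a square matrix $E$ with $|Ey|^2=|y|^2+a^\top b$, and set
$$l=|\bar z+\zeta|^2,\qquad\bar z=(u_1-\theta a_1,\ u_2,\ Ey),\qquad\zeta\sim\mathcal N(0,s^2I_{14}).$$
Assumption III.1 holds, with optimal decisions $u_1=\theta a_1$ and $u_2=0$. Take $A_i^t=K_i^t-K_i^\circ$, so that $R=\sum_{t,i}\mathbb E|A_i^t|^2$. With $q=q_1+q_2$,
$$\lambda:=|\bar z|^2=q+a^\top b\in[q/2,\,3q/2].$$

Splitting $\zeta$ along and across $\bar z$ gives
$$l=r^2+s^2\chi^2_{13},\qquad r=\sqrt\lambda+sg,$$
where $g\sim\mathcal N(0,1)$ and $\chi_{13}^2$ are independent of each other, of $y$ and of the past. We reveal $r$ to the agents and treat the $\chi^2_{13}$ variables as shared seeds. This can only help them.

For $s>0$, the score of the data $(y^t,r_t)_{t\le T}$ is $s^{-1}\sum_tX_t$, where
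$$X_t=\gamma_tg_t,\qquad\gamma_t=-e_1^ta_1^t/\sqrt{\lambda_t},\qquad|\gamma_t|\le\sqrt2\,|A_1^t||a_1^t| .\tag{9}$$
The $X_t$ are orthogonal, since $g_t$ is fresh. The density of $P$ is
$$\prod_t\varphi(a^t)f_{A_1^t}\cdot\prod_t\varphi(b^t)f_{A_2^t}\cdot\prod_t\kappa_t,\qquad\kappa_t=s^{-1}\varphi\big((r_t-\sqrt{\lambda_t})/s\big).\tag{10}$$
The first product depends only on $(\xi,o)$, the second only on $(\eta,o)$, and $\kappa_t$ only on $(\xi_t,\eta_t,o_t)$. So the independence hypothesis of Lemma IV.4 holds.

Let $\mu_t$ be the one-step law with $A_1=A_2=0$. Lemma IV.3 gives $\mathrm{KL}(P\|Q)\le R/2$, and then (2) gives $\sum_tI_t\le R$. The next lemma, proved in the Appendix, shows that waiting for large samples and then sharing them is optimal up to a constant.

**Lemma V.4.** *If $L$ exceeds a sufficiently large constant, then*
$$\|X_t\|^2-d_t(X_t)^2\lesssim\frac{\log L}{L}\big(\mathbb E|A_1^t|^2+I_t\big).$$

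*Proof of the lower bounds in Theorem V.3.* Estimate $\theta$ by the first entry of $K_1^t$. For $s>0$, inequality (1) with $\Delta=1$ gives $\bar R\gtrsim T/(1+\mathbb E\mathcal F)$.

For a pooled learner, (9) yields $\mathcal F\le2R/s^2$, so $\bar R\gtrsim\sigma\sqrt T$. For every $s\ge0$, the first step alone gives $\bar R\gtrsim1$.

For a decentralized learner and large $L$, Lemmas IV.4 and V.4 yield $\mathcal F\lesssim R\log L/(s^2L)$. Hence $\bar R\gtrsim\sigma\sqrt{TL/\log L}$. For bounded $L$, this follows from the pooled bound.

It remains to obtain $\log T$, for every $s\ge0$. Let $\theta$ be uniform on $[-1,1]$, and condition on $\theta$, the past and $y_1^t$. By Lemma IV.3 and the exponential form of $f_0$, the triple $(b,\omega_2,q_2+e_1^2)$ has density at most $\exp((e_1^2+e_2^2)/2)\,\varphi(b)f_0$. The variable $r_t$ is generated from $y_1^t$ and this triple by a fixed channel.

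Given $\theta$ and the past, the law of $(y_1^t,r_t)$ is therefore within relative entropy $(|A_1^t|^2+|A_2^t|^2)/2$ of a fixed law. By convexity and the chain rule, the history $\mathcal A$ of agent 1 satisfies $I(\theta;\mathcal A)\le\bar R/2$. The Gaussian maximum-entropy bound shows that every estimator has mean squared error $\gtrsim\exp(-2I(\theta;\mathcal A))$. Thus $\bar R\gtrsim T\exp(-\bar R)$, and $\bar R\gtrsim\log T$. ∎

## VI. Example

The table evaluates the theorems at three noise levels.

| Noise level | Pooled, with Assumption III.2 | Decentralized, with Assumption III.2 | Decentralized, unknown $\Sigma$ |
|---|---|---|---|
| $\sigma=0$ | $\Theta(1)$ | $\Theta(\log T)$ | $\Omega(\sqrt{T/\log^3T})$ |
| $\sigma=T^{-1/4}$ | $\Theta(T^{1/4})$ | $\Theta(T^{1/4}\sqrt{\log T/\log\log T})$ | $\Omega(\sqrt{T/\log^3T})$ |
| $\sigma=1$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ | $\Omega(\sqrt T)$ |

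The term $a^\top b$ in (3) involves no decision, yet the construction depends on it. If it is deleted and agent 1 plays $u_1=a_0/T$, then
$$\sum_ta_0^tb_0^t=T\Big(\sum_tq_1^t+\sum_tq_2^t-\sum_tl_t\Big).$$
The agents could then recover their empirical correlation by broadcasting one locally computed number each. This is why the bound of [11] does not imply Theorem V.1.

## VII. Conclusions and Future Research

With unknown measurement covariance, the $\sqrt T$ rate of [1] is optimal up to logarithms at every noise level. Without residual noise, pooling reduces it to $O(\log T)$. With known or block-diagonal covariance, signalling through the loss recovers most of the benefit of pooling, and we have found the order of what remains.

We have not determined the correct power of $\log T$ in Theorem V.1, or the dependence on the dimensions. Our lower bounds do not cover decisions that are nonlinear in the current measurement. Adapting to an unknown $\sigma$ is another open question.

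## References

[1] O. Kjellqvist and A. Gattami, "Learning optimal team-decisions," arXiv:2212.11567, 2022.

[2] J. Marschak, "Elements for a theory of teams," *Management Science*, 1955.

[3] R. Radner, "Team decision problems," *Ann. Math. Statist.*, 1962.

[4] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

[5] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," *COLT*, 2013.

[6] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," arXiv:2201.01680, 2022.

[7] S. M. Asghari, Y. Ouyang and A. Nayyar, "Regret bounds for decentralized learning in cooperative multi-agent dynamical systems," *UAI*, 2020.

[8] L. Ye, M. Chi, R. Liao and V. Gupta, "Learning decentralized linear quadratic regulators with $\sqrt T$ regret," arXiv:2210.08886, 2022.

[9] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

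[10] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, 1990.

[11] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019.

[12] U. Hadar and O. Shayevitz, "Distributed estimation of Gaussian correlations," *IEEE Trans. Inf. Theory*, 2019.

[13] P. Sawettamalya and H. Yu, "Gap-majority lemmas in communication complexity," arXiv:2607.07396, 2026.

[14] H. Wang, "Constant-loss round-preserving direct sums for information complexity," arXiv:2610.15377, 2026.

[15] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, 1988.

[16] M. Braverman and O. Weinstein, "A discrepancy lower bound for information complexity," *Algorithmica*, 2016.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

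[18] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Ann. Statist.*, 1995.

## VIII. Appendix

*Proof of Lemma V.4.* We drop the index $t$. Put $\delta=|A_1|\le b_K+1$. This number is determined by the past, and also by $\mathcal U$. Recall that $s=\exp(-L)$.

*Step 1: truncation.* Define
$$\mathcal E=\{1/L\le q\le L,\ \sqrt q/2\le r\le2\sqrt q\},\qquad\mathcal G=\mathcal E\cap\{a_1^2\le8\log L\}.$$
We have $q\asymp|y|^2\sim\chi^2_{12}$. If $q\ge1/L$, the condition on $r$ fails only when $s|g|\ge0.2/\sqrt L$. Hence $P(\mathcal G^c\mid\text{past})\lesssim L^{-4}$.

Let $\tilde\gamma=-\mathbf 1_{\mathcal G}\,e_1a_1/r$. This is a function of $(\mathcal U,\xi)$, and $\tilde\gamma^2\le32\delta^2\log L$. On $\mathcal G$, we have $\tilde\gamma-\gamma=-\gamma sg/r$. Using (9), and Cauchy–Schwarz on $\mathcal G^c$, we get
$$\|(\tilde\gamma-\gamma)(1+|g|)\|\lesssim\|\delta\|/L.$$
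Now $d$ is a seminorm bounded by $\|\cdot\|$, and $\|X\|=\|\gamma\|\lesssim\|\delta\|$. It therefore suffices to show, for every additive $h$, that
$$\mathbb E\tilde\gamma^2-\mathbb E(\tilde\gamma g-h)^2\lesssim\frac{\log L}L(\mathbb E\delta^2+I_t).\tag{11}$$

*Step 2: a cutoff.* By (10), the density of $(\xi,\eta)$ given $\mathcal U$ has the form $\nu=\psi_1(\xi)\psi_2(\eta)\kappa$. It is supported on $|a|^2<q_1$, $|b|^2<q_2$. Let $\nu_1,\nu_2$ be its marginals. Where both are positive, put
$$\varrho=\frac{\psi_1\psi_2}{\sqrt{\nu_1\nu_2}},\qquad\Lambda=\exp(L/4),\qquad w=\min\{1,\Lambda^2/\varrho^2\}.$$

Let $N_1=\int_{|a|^2<q_1}\kappa\,da$ and $N_2=\int_{|b|^2<q_2}\kappa\,db$. The reference conditional densities of $\xi$ and $\eta$ are $\kappa/N_1$ and $\kappa/N_2$. If $\ell_1,\ell_2$ are the likelihood ratios in the definitions of $I_t^1,I_t^2$, then
$$\varrho^2=\ell_1\ell_2/(N_1N_2).$$
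So $\varrho>\Lambda$ forces one of $\ell_1,\ell_2,1/N_1,1/N_2$ to exceed $\exp(L/8)$.

Since $\ell\log\ell-\ell+1\ge0$, we have $P(\ell_i>\exp(L/8))\le I_t^i/(L/8-1)$. Given the past, the density of the current step is at most $\kappa$, so the density of $(\eta,q_1,q_2,r)$ is at most $N_1$. On $\mathcal E$, these variables range over a set of volume $O(L^5)$. Thus
$$P\big(\mathcal E,\ N_1<\exp(-L/8)\mid\text{past}\big)\lesssim L^5\exp(-L/8),$$
and the same holds for $N_2$. Consequently,
$$\mathbb E[(1-w)\tilde\gamma^2]\lesssim\frac{\log L}L(\mathbb E\delta^2+I_t).\tag{12}$$

*Step 3: below the cutoff, product functions barely detect $g$.* Let $\Pi(g)$ be $g$ or $g^2-1$. We claim that on $\mathcal E$, for complex functions $\alpha(\xi)$ and $\beta(\eta)$ bounded by one,
$$\big|\mathbb E[w\alpha\beta\,\Pi(g)\mid\mathcal U]\big|\lesssim L^3\exp(-L/4).\tag{13}$$

We have $w\nu=w\varrho\sqrt{\nu_1\nu_2}\,\kappa$, and
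$$w\varrho=\Lambda\exp\big(-|\log(\varrho/\Lambda)|\big)=\Lambda\int_{\mathbb R}(\varrho/\Lambda)^{i\tau}\frac{d\tau}{\pi(1+\tau^2)}.$$
Each $\varrho^{i\tau}$ is a product of unimodular functions of $\xi$ and of $\eta$. After integrating out the angles $\omega_1,\omega_2$, it suffices to prove
$$\Big|\iint\tilde\alpha(a)\tilde\beta(b)\,\kappa\,\Pi(g)\,da\,db\Big|\lesssim L^3\sqrt s\tag{14}$$
for functions $\tilde\alpha,\tilde\beta$ of Lebesgue $L^2$ norm at most one, supported on the two balls.

Push $\tilde\alpha(a)\tilde\beta(b)\,da\,db$ forward under $a^\top b$. The Fourier transform of the image measure at frequency $\tau$ is $O(L^2)$ by Cauchy–Schwarz. It is also $O(\tau^{-2})$, by Plancherel's theorem in $\mathbb R^4$. By Fourier inversion, the image measure has a density $\Psi$ with
$$|\Psi|\lesssim L^2,\qquad|\Psi(x)-\Psi(x')|\lesssim L^2|x-x'|^{1/2}.$$
Changing variables to $g$, the integral in (14) becomes
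$$\int\varphi(g)\Pi(g)\cdot2(r-sg)_+\Psi\big((r-sg)^2-q\big)\,dg .$$
Since $0<r\le2\sqrt L$, the factor after the dot differs from its value at $g=0$ by $O(L^3\sqrt s\,(1+|g|))$. As $\int\varphi\Pi=0$, this proves (14), and hence (13).

*Step 4: from additive functions to products.* For $\tau>0$,
$$(\tilde\gamma g-h)^2\ge2\tau^{-2}\big(1-\operatorname{Re}[\exp(-i\tau h)\exp(i\tau\tilde\gamma g)]\big).$$
Taylor's theorem gives
$$\exp(i\tau\tilde\gamma g)=\exp(-\tau^2\tilde\gamma^2/2)+i\tau\tilde\gamma g-\tfrac12\tau^2\tilde\gamma^2(g^2-1)+O\big(\tau^3|\tilde\gamma|^3(1+|g|^3)\big).$$
Using $\cos(\tau h)\le1$ on the first term, we obtain
$$(\tilde\gamma g-h)^2\ge\tilde\gamma^2-\operatorname{Re}\Big[\exp(-i\tau h)\Big(\frac{2i\tilde\gamma}{\tau}g-\tilde\gamma^2(g^2-1)\Big)\Big]-O\big(\tau|\tilde\gamma|^3(1+|g|^3)\big).$$

Where $\delta=0$ or $\mathcal E$ fails, $\tilde\gamma=0$ and there is nothing to estimate. Elsewhere, take $\tau=1/(\delta L^2)$, multiply by $w$ and take expectations.

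The last term contributes $O(\mathbb E\delta^2/L)$. Given $\mathcal U$, the function $\exp(-i\tau h)$ is a product of unimodular functions of $\xi$ and of $\eta$. The coefficients of $g$ and $g^2-1$ are functions of $\xi$ of size $O(\delta^2L^3)$. By (13), the middle term contributes $O(L^6\exp(-L/4)\,\mathbb E\delta^2)$. Hence
$$\mathbb E(\tilde\gamma g-h)^2\ge\mathbb E[w(\tilde\gamma g-h)^2]\ge\mathbb E[w\tilde\gamma^2]-O(\mathbb E\delta^2/L).$$
Together with (12), this proves (11). ∎
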